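\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem*{asZ}{Assumption Z}
\newtheorem*{asD}{Assumption D}
\newtheorem*{asR}{Assumption R$_m$}
\newtheorem*{condS}{Condition S}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rel}{\rightsquigarrow}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{On the Limits of Relaxing Rank Similarity:\\
Preservation Conditions, Noise, and Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Xu weaken rank similarity by requiring only that stochastic dominance
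carry over from treated to untreated outcomes. This paper asks whether any other
assumption of that kind can do better. We study all restrictions that are
transitive and implied by rank similarity, in a model with a binary treatment,
monotone selection, a finite-valued instrument and continuous treated outcomes.
Suppose such a restriction always survives the addition of one fixed
nondegenerate error to the untreated outcome. We show that it then survives, up
to weak limits, every totally positive noise. As a consequence, the minimax risk
for the counterfactual distribution of the treated is bounded below, at every
sample size, by an explicit distance between observed distributions. The 2025
form of Han and Xu's condition attains this bound asymptotically. We also
classify the monotone noises that are compatible with point identification when
ties are allowed. Unless that distance is zero, they are affine extensions of
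rank linearity, for which four instrument values suffice under a rank condition,
or they depend on the treated outcome through finitely many brackets.
\end{abstract}

\section{Introduction}

This paper studies how much identifying power is left once rank similarity is
relaxed. Rank similarity identifies quantile treatment effects with a binary
instrumental variable (IV) \citep{CH05}, but it is fragile. It typically fails
when an independent error is added to one of the potential outcomes.
\citet{HX23,HX25} replace it with a condition that survives such errors:
first-order stochastic dominance (FOSD) between mixtures of compliance types is
preserved in passing from $Y_1$ to $Y_0$. They obtain bounds on the quantile
treatment effect on the treated (QTT), and they propose to pay for the weaker
assumption with an IV that takes more values.

FOSD is only one of the properties that might be preserved. Normal errors also
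preserve likelihood-ratio orderings, and they never increase the number of
crossings between two distributions. One could impose all such restrictions at
once. It is natural to hope that some condition between rank similarity and FOSD
preservation is both robust to noise and point identifying, perhaps with five or
ten IV values instead of two. Our goal is to settle this for all such conditions
together.

Let $F$ and $G$ list the distributions of $Y_1$ and $Y_0$ across compliance
types. A \emph{preservation condition} has the form
\begin{equation}\label{eq:intro}
\text{every property in $\mathcal P$ that holds for $F$ also holds for $G$,}
\end{equation}
where $\mathcal P$ is any collection of properties that do not depend on the
scale of the outcome. Equivalently, it is a transitive relation between $F$ and
$G$ that is implied by rank similarity. It \emph{tolerates} a noise if it holds
whenever $G$ is obtained from $F$ through that noise. We require a noise to send
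extreme outcomes to extreme outcomes, as every additive error does. Under
monotone selection and with a finite-valued IV, we obtain four results.

First, the choice of noise is immaterial. A preservation condition that
tolerates one noise, however small, tolerates up to weak limits every totally
positive noise (Theorem \ref{thm:univ}). Robustness to a rare error of one cent
thus brings with it robustness to normal errors of any variance.

Second, all noise-tolerant conditions that strengthen Han and Xu's have the same
worst-case identifying power, and we compute it. Let $\cE$ be the uniform
distance from the outcome CDF of the treated to the linear span of the constants
and the compliers' treated-outcome CDFs. Under any noise-tolerant preservation
condition, the minimax risk for $P[Y_0\le y|D=1]$ is at least $\cE$ at every
sample size. Under the condition of \citet{HX25} it converges to $\cE$, while
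under rank similarity it converges to zero (Theorem \ref{thm:minimax}). The case
$\cE=0$ is the spanning condition that \citet[Theorem A.1]{HX23} show to be
sufficient for point identification. It is therefore necessary for uniformly
consistent estimation under every condition in the class.

Third, the failure is not confined to extreme populations. Take any population
that satisfies a closed noise-tolerant condition and has linearly independent,
continuous untreated distributions. After a logistic error of any scale is added
to $Y_0$, the QTT is not identified at any quantile (Theorem \ref{thm:local}).

Fourth, we classify the exceptions among all monotone noises, including those
that do not respect extremes. Suppose that $\cE>0$ and that a preservation
condition allowing ties is point identifying with $L$ IV values. Then every
monotone noise that it tolerates either uses at most $L$ brackets of $Y_1$ or
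satisfies
\begin{equation}\label{eq:affine}
G_t(y)=a(y)+\lambda(y)F_t(\psi(y))\qquad\text{for all types }t .
\end{equation}
Both possibilities occur, and for noises of the form \eqref{eq:affine} four IV
values suffice under a rank condition (Theorem \ref{thm:class}). The case $a=0$
is the rank linearity of \citet{HX23}. Outside the finite-bracket case, then, a
noise that four IV values cannot accommodate cannot be accommodated by any finite
number.

The closest work is \citet{HX23,HX25}, to whom the preservation idea, the noise
models, rank linearity and the bounds are due. They build on the counterfactual
mapping of \citet{VX17}. Those papers analyze particular conditions, whereas we
let the condition vary. Invariance to the scale of the outcome is a guiding
requirement in \citet{AI06}, and \citet{RS23} characterize what it implies for
parallel trends. The orderings of experiments in \citet{B53} and \citet{L88} are
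earlier transitive, scale-free relations between families of distributions.
Our results concern only assumptions of the form \eqref{eq:intro}. They do not
limit approaches that restrict marginal treatment responses \citep{MST18} or the
dependence between outcomes and selection \citep{CFHW24}.

The proofs borrow three classical tools. One is the factorization of totally
nonnegative matrices \citep{W52,Lo55}, which \citet{FS79} connected to birth and
death chains. Another is the duality between best approximation and moment
matching, used for minimax bounds by \citet{LNS99}; see also \citet{D94}. The
last is the factorization of differential operators in \citet{P22}.

Section \ref{sec:key} introduces preservation conditions and derives their
identifying power. Section \ref{sec:small} treats structural models with small
noise, and Section \ref{sec:point} gives the classification. The Appendix
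contains the proofs.

\section{Preservation Conditions and Bounds on Treatment Effects}\label{sec:key}

We observe $(Y,D,Z)$, where $D\in\{0,1\}$, $Y=DY_1+(1-D)Y_0$, and $Z$ takes each
of $L\ge2$ values $z_1,\dots,z_L$ with positive probability. Covariates are held
fixed and suppressed. We maintain the following two assumptions.

\begin{asD}
There is a compliance type $T\in\{0,\dots,L\}$ with $\pi_t\equiv P[T=t]>0$ such
that $D=1\{T<\ell\}$ when $Z=z_\ell$. For $t<L$, $Y_1$ has a density given $T=t$.
\end{asD}

\begin{asZ}
$Z\perp(Y_0,Y_1,T)$.
\end{asZ}

This is the monotone selection model of \citet{IA94}. Type $0$ consists of
always-takers, types $1,\dots,L-1$ of compliers, and type $L$ of never-takers.
Granting monotonicity makes our negative results stronger.

Let $F_t$ and $G_t$ be the CDFs of $Y_1$ and $Y_0$ given $T=t$. We use the same
symbol for a CDF and its measure. A list such as $F=(F_0,\dots,F_L)$ is a
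\emph{profile}, and it is \emph{continuous} if all its CDFs are. A pair $(F,G)$
is a \emph{structure}. The \emph{design} consists of the distributions of $Z$
and $T$ together with $F_0,\dots,F_{L-1}$. The distribution of the data
determines, and is determined by, the design and $G_1,\dots,G_L$ \citep{IR97}.
Two structures with the same design are thus observationally equivalent exactly
when they share $G_1,\dots,G_L$.

With $\omega_t\equiv P[T=t|D=1]$, write
\[
F_*(s)\equiv P[Y\le s|D=1]=\sum_{t<L}\omega_tF_t(s),\qquad
\theta(y)\equiv P[Y_0\le y|D=1]=\sum_{t<L}\omega_tG_t(y).
\]
The QTT at $\tau$ is $F_*^{-1}(\tau)-\theta^{-1}(\tau)$. Since $\omega_0>0$,
identifying $\theta(y)$ is the same as identifying $G_0(y)$.

\subsection{Introducing Preservation Conditions}

For a Markov kernel $K$ on $\R$, let $K(y|s)\equiv K(s,(-\infty,y])$ and
$F_tK(y)\equiv\int K(y|s)\,dF_t(s)$. The profile $FK$ applies $K$ to each type.
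Products of kernels act from left to right, and a map $\phi$ is treated as a
deterministic kernel. A \emph{rescaling} is an increasing bijection of $\R$. By
\emph{rank similarity} we mean $G=F\phi$ for some rescaling $\phi$. This is the
usual notion for continuous outcomes with full support.

\begin{definition}[Preservation Condition]\label{def:pres}
A preservation condition is a relation $\rel$ between profiles such that
(i) $F\rel F\phi$ for every profile $F$ and rescaling $\phi$, and
(ii) $F\rel H$ and $H\rel G$ imply $F\rel G$.
It is \emph{closed} if $F\rel G$ whenever $F\rel G^n$ and $G^n_t\to G_t$ weakly
for every $t$. It \emph{tolerates} a kernel $K$ if $F\rel FK$ for every $F$.
\end{definition}

Every assumption of the form \eqref{eq:intro} satisfies (i) and (ii).
Conversely, a relation satisfying (i) and (ii) has that form, with one property
``$H\rel\cdot$'' for each profile $H$. The leading example follows.

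\begin{condS}
For all $\delta\in\R^{L+1}$ and $c\ge0$, if $\sum_t\delta_tF_t(\cdot)\le c$, then
$\sum_t\delta_tG_t(\cdot)\le c$.
\end{condS}

This is Condition S$_1$ of \citet{HX25}, stated for compliance types. Taking
$c=0$ and $\sum_t\delta_t=0$ gives the version in \citet[Remark 2.2]{HX23}. Both
are closed preservation conditions. Both tolerate every \emph{monotone} kernel,
meaning one for which $K(y|s)$ is nonincreasing in $s$.

\begin{example}[Stronger Orderings]
Add to Condition S the requirement that likelihood-ratio orderings between
mixtures of types be preserved. Add also that $\sum_t\delta_tG_t$ change sign no
more often than $\sum_t\delta_tF_t$, for every $\delta$. The result is a
preservation condition, and it tolerates normal errors by their
variation-diminishing property \citep{K68}.
\end{example}

\begin{example}[Strongest Condition for a Given Noise]
Fix a kernel $K$. Let $F\rel G$ if $G$ can be obtained from $F$ by finitely many
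rescalings and applications of $K$. This implies every other preservation
condition that tolerates $K$.
\end{example}

\begin{definition}[Noise]\label{def:noise}
A kernel $K$ is a \emph{proper noise} if
\begin{enumerate}
\item[(i)] for every $y$, $K(y|s)\to1$ as $s\to-\infty$ and $K(y|s)\to0$ as
$s\to\infty$;
\item[(ii)] for some $(s_0,y_0)$, the function $K(y_0|\cdot)$ is continuous at
$s_0$ and $0<K(y_0|s_0)<1$;
\item[(iii)] it maps continuous CDFs to continuous CDFs.
\end{enumerate}
A preservation condition is \emph{noise tolerant} if it tolerates at least one
proper noise.
\end{definition}

Adding any nondegenerate independent error $V$ is a proper noise. So is
$s\mapsto\phi(s,V)$, as in Model 2 of \citet{HX23}, if each $\phi(\cdot,v)$ is a
rescaling and $\phi(s_0,V)$ is nondegenerate for some $s_0$. A proper noise need
not be smooth or monotone, and it may leave all outcomes outside a short interval
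unchanged.

\subsection{What One Noise Implies}

A kernel $Q$ is \emph{totally positive} if $\det[Q(s_i,I_j)]_{i,j\le k}\ge0$ for
all $k$, all $s_1<\dots<s_k$ and all intervals $I_1<\dots<I_k$. Examples are
normal, logistic and one-sided exponential errors \citep[Ch.~7]{K68}.

\begin{theorem}\label{thm:univ}
Let $\rel$ be a noise-tolerant preservation condition. For every continuous
profile $F$ and every totally positive kernel $Q$, there are continuous profiles
$G^n$ such that $F\rel G^n$ and $G_t^n\to F_tQ$ weakly for every $t$. In
particular, if $\rel$ is closed, then $F\rel FQ$.
\end{theorem}

The idea is that a rescaling can aim the noise. It can compress one bracket of
outcomes near $s_0$ and push the other brackets so far apart that the noise
cannot confuse them. The noise then splits the chosen bracket at random and
leaves the others intact. Such splits generate all totally positive kernels.

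The class of kernels is the right one. Totally positive kernels are closed under
composition \citep[Ch.~3]{K68}. Hence ``$G=FQ$ for some totally positive $Q$'' is
itself a noise-tolerant preservation condition, and up to weak limits it is the
strongest one on continuous profiles.

Han and Xu ask the researcher to decide which potential outcome is noisier. The
next result shows that closed conditions cannot avoid this choice.

\begin{corollary}\label{cor:two}
If a relation $\rel$ and its converse are both closed noise-tolerant preservation
conditions, then $F\rel G$ for all continuous $F$ and $G$.
\end{corollary}

\subsection{Optimality of the Bounds}

Fix a design and $y\in\R$. For an i.i.d.\ sample of size $n$, define the minimax
risk
\[
R_n(\rel)\equiv\inf_{\hat\theta}\ \sup_{(F,G)}E\,|\hat\theta-\theta(y)| .
\]
The supremum is over continuous structures that have this design and satisfy
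$F\rel G$. The estimator may use the design. Let
\begin{equation}\label{eq:E}
\cE\equiv\min_{\gamma\in\R^L}\ \sup_{s\in\R}
\Big|F_*(s)-\gamma_0-\sum_{t=1}^{L-1}\gamma_tF_t(s)\Big| .
\end{equation}

\begin{theorem}\label{thm:minimax}
Suppose Assumptions D and Z hold, and let $\rel$ be a noise-tolerant preservation
condition, closed or not.
\begin{enumerate}
\item[(i)] $R_n(\rel)\ge\cE$ for every $n$.
\item[(ii)] If $\rel$ implies Condition S, then
$\cE\le R_n(\rel)\le\cE+Cn^{-1/2}$, where $C$ depends only on the design.
\item[(iii)] The minimax risk for the never-takers' counterfactual $F_L(y)$ is
$1/2$ for every $n$.
\end{enumerate}
In contrast, under rank similarity $R_n\to0$ if $F_1$ is strictly increasing.
\end{theorem}

Between rank similarity and Condition S, the limiting risk therefore jumps to its
largest value as soon as one proper noise is tolerated. Further IV values help in
the worst case only by reducing the distance \eqref{eq:E}. Part (iii) says that
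the data do not improve the worst case for never-takers at all. This supports Han
and Xu's view that the direction of the assumption selects the parameter.

\begin{remark}[Normal Selection]\label{rem:normal}
We have $\cE=0$ exactly when $F_0$ is a linear combination of
$F_1,\dots,F_{L-1}$. In the normal model of \citet[Section 5]{HX23} with
correlated errors, the $F_t$ are convolutions of one normal law with measures
carried by disjoint intervals. Normal convolution is injective, so the $F_t$ are
linearly independent and $\cE>0$ for every $L$.
\end{remark}

The bounds themselves are also unimprovable. \citet[Corollary 2.1]{HX25} bound
$\theta(y)$ from above by
\[
UB(g)\equiv\inf\Big\{\gamma_0+\sum_{t=1}^{L-1}\gamma_tg_t:\
\gamma_0+\sum_{t=1}^{L-1}\gamma_tF_t(\cdot)\ge F_*(\cdot)\Big\}
\]
at $g=(G_1(y),\dots,G_{L-1}(y))$. The lower bound $LB(g)$ is symmetric. Let
$\mathcal C$ be the convex hull of
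$\{(F_1(s),\dots,F_{L-1}(s)):s\in[-\infty,\infty]\}$.

\begin{corollary}\label{cor:bounds}
Fix a design, $y\in\R$ and $g\in\mathcal C$. There is a distribution of the data,
with continuous outcomes and $(G_1(y),\dots,G_{L-1}(y))=g$, at which the
identified set for $\theta(y)$ contains $[LB(g),UB(g)]$ under every closed
noise-tolerant preservation condition.
\end{corollary}

No such condition yields better bounds that depend only on the design and $g$. A
stronger condition may still give a smaller identified set at particular
distributions of the data.

\section{Structural Models with Small Noise}\label{sec:small}

The least favorable structures behind Theorem \ref{thm:minimax} are far from rank
similarity. One might expect identification to return when the true noise is
small and smooth. It does not.

\begin{theorem}\label{thm:local}
Suppose Assumptions D and Z hold, and let $\rel$ be a closed noise-tolerant
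preservation condition. Let $F\rel H$, where $H$ is continuous and $H_0$ is not a
linear combination of $H_1,\dots,H_L$. Let $G$ be obtained from $H$ by adding an
independent logistic error of any scale $\sigma>0$. Then $F\rel G$. Moreover, for
every $y$ there are continuous profiles $G^+$ and $G^-$ with
\[
F\rel G^\pm,\qquad G^\pm_t=G_t\quad(t=1,\dots,L),\qquad
G^-_0(y)<G_0(y)<G^+_0(y).
\]
Hence at the structure $(F,G)$ the QTT is not identified for any $\tau\in(0,1)$.
\end{theorem}

\begin{example}[A Small Shock]
Take $F$ from Remark \ref{rem:normal}, with any $L$. Let
$Y_0=\phi(Y_1)+\sigma V$, where $\phi$ is a rescaling and $V$ is independent and
logistic. At $\sigma=0$, rank similarity holds and identifies the QTT. For every
$\sigma>0$, no closed noise-tolerant preservation condition identifies it.
\end{example}

The proof writes the logistic error as a sum of exponential errors, each of which
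is undone by a first-order differential operator. We perturb a product of these
operators by a term that vanishes on all observed distributions. We then show
that the perturbed operator again undoes a sequence of exponential errors, each
applied on its own scale. The argument needs exponential components, and we make
no such claim for normal errors.

\section{Point Identification}\label{sec:point}

Some monotone noises are not proper. In Model 3 of \citet{HX23},
$Y_0=\max\{\phi(Y_1),V\}$, so a very low $Y_1$ need not produce a very low $Y_0$.
We now drop Definition \ref{def:noise} and ask which monotone kernels a point
identifying condition can tolerate.

A preservation condition \emph{allows ties} if it tolerates every nondecreasing
map. It then remains valid when $Y_0$ is top-coded or reported in brackets.
Condition S allows ties. A condition is \emph{point identifying} in a design if
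observationally equivalent structures that have this design and satisfy the
condition always share $G_0$. Here $G$ need not be continuous.

Two kinds of monotone kernels play a role. A monotone kernel is \emph{affine} if,
for every $y$, the function $K(y|\cdot)$ takes at most two values. For continuous
$F_t$, the profile $G=FK$ then satisfies \eqref{eq:affine}, where $\psi(y)$ is the
location of the jump. Model 3 is affine, and so is replacing the outcome by an
independent draw with a fixed probability. A monotone kernel \emph{uses $k$
brackets} if there are at most $k$ distinct distributions among the $K(s,\cdot)$.
By monotonicity, each of them corresponds to an interval of values of $s$. For
$k\ge2$, let $\mathcal M_k$ be the set of monotone kernels that are affine or use
$k$ brackets. Thus $\mathcal M_2$ is the set of affine kernels.

\begin{asR}
There are $m$ complier types $t_1,\dots,t_m$ whose densities $f_{t_i}$ of $Y_1$
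are continuous and satisfy $\det[f_{t_i}(s_j)]\ne0$ for all $s_1<\dots<s_m$.
\end{asR}

This rank condition involves only identified objects. It holds in the model of
Remark \ref{rem:normal} whenever $m\le L-1$, because the normal kernel is
strictly totally positive.

\begin{theorem}\label{thm:class}
Suppose Assumptions D and Z hold.
\begin{enumerate}
\item[(i)] Let $\rel$ be a preservation condition that allows ties. If it is
point identifying in some design with $L$ IV values and $\cE>0$, then every
monotone kernel that it tolerates belongs to $\mathcal M_L$.
\item[(ii)] For each $k\ge2$, ``$G=FK$ for some $K\in\mathcal M_k$'' is a
preservation condition that allows ties. It is point identifying in every design
that satisfies Assumption R$_{2k-1}$, for which $2k$ IV values suffice.
\end{enumerate}
\end{theorem}

Consider a monotone noise that cannot be described by finitely many brackets. If
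it is affine, some preservation condition tolerates it and is point identifying
with four IV values under Assumption R$_3$. If it is not affine, no preservation
condition that tolerates it and allows ties is point identifying in any design
with $\cE>0$. Rank linearity, extended by an intercept, therefore marks the point
at which finitely many IV values stop compensating for a weaker preservation
condition.

\begin{remark}[Role of Ties]
The proof of (i) exhibits a failure of identification with a binary $Y_0$. If the
condition tolerates a kernel $K$ for which two distributions $K(x,\cdot)$ and
$K(x',\cdot)$ are distinct and continuous, the failure also occurs with continuous
$Y_0$. It suffices to move the two values to $x$ and $x'$ and apply $K$.
\end{remark}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:univ}}

A matrix is \emph{totally nonnegative} if all its minors are nonnegative. We use
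two facts due to \citet{W52} and \citet{Lo55}; see \citet[Theorems 11 and 12 and
the remark between them]{FZ00}.
\begin{enumerate}
\item[(W)] Every square totally nonnegative matrix is a limit of matrices all of
whose minors are positive.
\item[(LW)] Every invertible totally nonnegative matrix is a product of
nonnegative matrices, each of which differs from the identity in one entry on or
next to the diagonal.
\end{enumerate}

Let $K$ be a tolerated proper noise and $p\equiv K(y_0|s_0)\in(0,1)$. Call a
stochastic $(L+1)\times N$ matrix $M$ \emph{attainable} if, for every
$\epsilon>0$, there are a continuous profile $H$ with $F\rel H$ and cut points
$-\infty=c_0<c_1<\dots<c_N=\infty$ such that
\[
|H_t((c_{k-1},c_k])-M_{tk}|<\epsilon\qquad\text{for all }t,k .
\]
Limits of attainable matrices are attainable. Merging two adjacent columns
preserves attainability, since it amounts to deleting a cut point.

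\medskip\noindent\emph{Step 1: column $i$ can be split into two adjacent columns
in the proportions $p$ and $1-p$.}
Take $H$ and $(c_k)$ as above. By continuity, there are nondegenerate compact
intervals $J_k\subset(c_{k-1},c_k)$ with $H_t(J_k)>M_{tk}-2\epsilon$ for all $t$.
We construct nondegenerate compact intervals $J_1'<\dots<J_N'$ and new cut points
$c'_k$. Once $J_k'$ is chosen, let $\nu_{tk}$ be the finite measure obtained by
restricting $H_t$ to $J_k$, applying the increasing affine map onto $J_k'$, and
then applying $K$.

Choose $J_i'$ around $s_0$ so that $|K(y_0|s)-p|<\epsilon$ on it. Choose
$c'_{i-1}<y_0<c'_i$ so that each $\nu_{ti}$ has mass less than $\epsilon$ outside
$(c'_{i-1},c'_i]$. For $k=i+1,\dots,N$ in turn, use Definition
\ref{def:noise}(i) to place $J_k'$ to the right of $J'_{k-1}$ and so far out that
$K(c'_{k-1}|s)<\epsilon$ on it. Then choose $c'_k>c'_{k-1}$ with
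$\nu_{tk}((c'_k,\infty))<\epsilon$ for all $t$. Proceed symmetrically for
$k=i-1,\dots,1$. Finally, reset $c'_0=-\infty$ and $c'_N=\infty$.

Extend the affine maps $J_k\to J_k'$ to a piecewise linear rescaling $\phi$. The
profile $H\phi K$ is continuous, and $F\rel H\phi K$ by transitivity. The points
$c'_k$ and $y_0$ define $N+1$ cells. Under $H_t\phi K$, each cell has probability
at least the corresponding entry of the split matrix minus $4\epsilon$. Both sets
of numbers sum to one, so they differ entrywise by at most $4N\epsilon$. Hence the
split matrix is attainable.

\medskip\noindent\emph{Step 2: if $M$ is attainable and $P$ is a totally
nonnegative stochastic $N\times N$ matrix, then $MP$ is attainable.}
Repeating Step 1 splits column $i$ into $2^j$ adjacent multiples of itself, with
factors at most $\max\{p,1-p\}^j$. By merging and letting $j\to\infty$, we can
split it in any proportions. Merging one piece with its neighbor, we can move any
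fraction of a column to an adjacent column. This proves the claim when $P$ has at
most one nonzero off-diagonal entry, located next to the diagonal.

If $P$ is invertible, write $P=A_1\cdots A_r$ as in (LW). Put
$d_j\equiv A_{j+1}\cdots A_r\mathbf 1$. These vectors are strictly positive, and
$d_0=d_r=\mathbf 1$. The matrices
$\mathrm{diag}(d_{j-1})^{-1}A_j\,\mathrm{diag}(d_j)$ are stochastic, are of the
kind just treated, and have product $P$. A general $P$ is a limit of invertible
totally nonnegative stochastic matrices, by (W) and normalization of the rows.

\medskip\noindent\emph{Step 3: discretization.}
Let $\bar F$ be the average of the $F_t$. Partition $\R$ into intervals
$I_1<\dots<I_N$ with $\bar F(I_i)=1/N$. Let $B_1<\dots<B_N$ be the cells defined
by the cut points $b_j=(j-N/2)/\sqrt N$, $1\le j<N$. Set
\[
M_{ti}\equiv F_t(I_i),\qquad P_{ij}\equiv N\int_{I_i}Q(s,B_j)\,d\bar F(s).
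\]
The matrix $M$ is attainable with $H=F$. The matrix $P$ is stochastic, and each
of its minors is an average of minors of $Q$. By Step 2, $MP$ is attainable.

We have $(MP)_{tj}=F_t^NQ(B_j)$, where the $\bar F$-density of $F^N_t$ is the
average of $dF_t/d\bar F$ over each $I_i$. In the variable $u=\bar F(s)$, these
are averages of a bounded function over a uniform grid, so they converge in
$L^1$. Hence $F_t^NQ\to F_tQ$ in total variation. Attain $MP$ with
$\epsilon=N^{-2}$ and rescale the cut points onto the $b_j$. This gives a
continuous $G^N$ with $F\rel G^N$ and $\max_j|G^N_t(b_j)-F_tQ(b_j)|\to0$. The
grid becomes dense in $\R$, so $G^N_t\to F_tQ$ weakly. \qed

\subsection{Proof of Corollary \ref{cor:two}}

The kernel that ignores its input and draws from the uniform distribution on
$[0,1]$ is totally positive. Let $U$ be the profile it produces. Theorem
\ref{thm:univ} gives $F\rel U$. Applied to the converse relation and $G$, it gives
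$U\rel G$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

The next lemma dispenses with closedness. A random rescaling hides from any fixed
sample the difference between a profile and its weak limit.

\begin{lemma}\label{lem:hide}
Let $(F^\pm,G^\pm)$ be continuous structures with the given design and with
$G^+_t=G^-_t$ for $t\ge1$. Suppose each $G^\pm$ is a weak limit of continuous
profiles $H$ with $F^\pm\rel H$. Let $\beta$ be either $\theta(y)$ or $F_L(y)$,
with values $\beta^\pm$ at the two structures. Then, for every $n$, the minimax
risk for $\beta$ is at least $|\beta^+-\beta^-|/2$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. Partition $\R$ into intervals $B_1<\dots<B_N$ with
$G^\pm_t(B_i)<\epsilon$ for all $t$ and $i$, and with $y$ the right endpoint of
some $B_{i_0}$. Choose continuous $H^\pm$ with $F^\pm\rel H^\pm$ and
$\sum_i|H^\pm_t(B_i)-G^\pm_t(B_i)|<\epsilon$ for all $t$. Choose compact intervals
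$J_i$ in the interiors of the $B_i$ with $H^\pm_t(\bigcup_iJ_i)>1-\epsilon$, and
let $[-b,b]$ contain all of them.

For $A>0$ and $u\in[0,1]^N$, define
\[
\phi_u(x)\equiv x+A\{2(i-i_0)-\tfrac32+u_i\}\qquad\text{for }x\in J_i .
\]
The shifts increase with $i$ and change sign between $i_0$ and $i_0+1$. Thus
$\phi_u$ extends to a piecewise linear rescaling with $\phi_u(y)=y$. Every
structure $(F^\pm,H^\pm\phi_u)$ satisfies the condition. Its value of $\beta$ does
not depend on $u$ and is within $\epsilon$ of $\beta^\pm$. Let $\mathbb P^\pm$ be
the law of the sample when $u$ is first drawn uniformly.

Define $\tilde{\mathbb P}^\pm$ as follows. Draw a sample from $(F^\pm,H^\pm)$, and
replace each untreated outcome in $B_i$ by $A\{2(i-i_0)-\frac32+U\}$, with a fresh
uniform $U$ for each observation. This uses untreated outcomes only through their
cells, and only types $t\ge1$ are ever untreated. Hence
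$\tilde{\mathbb P}^+$ and $\tilde{\mathbb P}^-$ are within $n\epsilon$ in total
variation.

In a sample from $(F^\pm,H^\pm)$, the untreated outcomes lie in distinct intervals
$J_i$, except on an event of probability at most
$n\epsilon+\binom n2 2\epsilon=n^2\epsilon$. Given such a sample, the rescaled
outcomes involve distinct coordinates of $u$. They are therefore independent and
uniform on intervals of length $A$, which are displaced by at most $b$ from those
used by $\tilde{\mathbb P}^\pm$. So $\mathbb P^\pm$ is within $n^2\epsilon+nb/A$
of $\tilde{\mathbb P}^\pm$.

It follows that the total variation distance between $\mathbb P^+$ and
$\mathbb P^-$ is at most $\delta\equiv3n^2\epsilon+2nb/A$. Integrating the
triangle inequality against the common part of the two laws, the risks of any
estimator under them sum to at least
$(|\beta^+-\beta^-|-2\epsilon)(1-\delta)$ when $\delta\le1$. Each is an average of
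risks at admissible structures. Let $A\to\infty$ and then $\epsilon\to0$.
\end{proof}

For a probability measure $\mu$ on $[-\infty,\infty]$, let
$h_\mu(s)\equiv\mu([s,\infty])$ and
\[
Q_\mu(s,\cdot)\equiv h_\mu(s)\,\mathrm{Unif}[y-1,y]
+\{1-h_\mu(s)\}\,\mathrm{Unif}[y,y+1].
\]
The matrix $[Q_\mu(s_i,I_j)]$ is the product of a two-column matrix with rows
$(h_\mu(s_i),1-h_\mu(s_i))$ and a two-row matrix of uniform probabilities. The
first is totally nonnegative because $h_\mu$ is nonincreasing, and the second
because the two uniform supports are ordered. By the Cauchy--Binet formula,
$Q_\mu$ is totally positive. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
F_tQ_\mu(y)=\int h_\mu\,dF_t=\int F_t\,d\mu ,
\end{equation}
and this number determines the whole distribution $F_tQ_\mu$.

\medskip\noindent\emph{Part (i).}
Suppose $\cE>0$. Apply the Hahn--Banach and Riesz theorems in
$C[-\infty,\infty]$. They give a signed measure $\nu$ of total variation one with
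\[
\int d\nu=0,\qquad\int F_t\,d\nu=0\quad(1\le t<L),\qquad\int F_*\,d\nu=\cE .
\]
Let $\mu^+$ and $\mu^-$ be twice its positive and negative parts. They are
probability measures. Set $F_L\equiv F_1$ and $G^\pm\equiv FQ_{\mu^\pm}$. By
\eqref{eq:fubini}, $G_t^+=G_t^-$ for $t\ge1$, while the two values of $\theta(y)$
differ by $2\cE$. Theorem \ref{thm:univ} and Lemma \ref{lem:hide} give
$R_n(\rel)\ge\cE$.

\medskip\noindent\emph{Part (ii).}
Let $\gamma$ attain \eqref{eq:E}. Then
$\pm(F_*-\sum_{t=1}^{L-1}\gamma_tF_t)\le\cE\pm\gamma_0$. Letting $s\to-\infty$
shows that both constants on the right are nonnegative. Condition S gives
\[
\Big|\theta(y)-\gamma_0-\sum_{t=1}^{L-1}\gamma_tG_t(y)\Big|\le\cE .
\]
For $1\le t<L$,
\[
\pi_tG_t(y)=P[Y\le y,D=0|Z=z_t]-P[Y\le y,D=0|Z=z_{t+1}].
\]
Weighting by the known probabilities of $Z$, we obtain an unbiased estimator
$\hat G_t$ of $G_t(y)$ that is a sample mean of bounded variables. The estimator
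$\gamma_0+\sum_t\gamma_t\hat G_t$ has risk at most $\cE+Cn^{-1/2}$.

\medskip\noindent\emph{Part (iii).}
Choose continuous $F_L^\pm$ with $F_L^+(y)=1$ and $F_L^-(y)=0$. Let $G^\pm$ both
be the profile $U$ from the proof of Corollary \ref{cor:two}. Theorem
\ref{thm:univ} and Lemma \ref{lem:hide} give the lower bound $1/2$. The constant
estimator $1/2$ attains it.

\medskip
Finally, under rank similarity $\theta(y)=F_*(F_1^{-1}(G_1(y)))$. If $F_1$ is
strictly increasing, $F_*\circ F_1^{-1}$ extends to a uniformly continuous
function on $[0,1]$. Evaluating it at $\hat G_1$, truncated to $[0,1]$, gives
$R_n\to0$. \qed

\subsection{Proof of Corollary \ref{cor:bounds}}

Set $F_L\equiv F_1$, and consider the probability measures $\mu$ on
$[-\infty,\infty]$ with $\int F_t\,d\mu=g_t$ for $1\le t<L$. They form a nonempty,
convex and weakly compact set. By \eqref{eq:fubini}, the structures $(F,FQ_\mu)$
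all generate the same data, and $\theta(y)=\int F_*\,d\mu$. By Theorem
\ref{thm:univ}, they satisfy every closed noise-tolerant preservation condition.

The values of $\int F_*\,d\mu$ fill a compact interval. Its upper endpoint is a
concave and upper semicontinuous function of $g\in\mathcal C$, so it is the
infimum of its affine majorants. An affine function $\gamma_0+\sum_t\gamma_tg_t$
is such a majorant if and only if $\gamma_0+\sum_t\gamma_tF_t\ge F_*$. The upper
endpoint is therefore $UB(g)$. The lower endpoint is $LB(g)$ by symmetry. \qed

\subsection{Proof of Theorem \ref{thm:local}}

After a rescaling, we may assume $\sigma=1$. By Theorem \ref{thm:univ} and
closedness, every continuous profile is related to the profile obtained by adding
or subtracting an exponential error.

Let $e$ be standard exponential. Let $c$ be a smooth positive function that is
bounded and bounded away from zero. Put $\phi_c(x)\equiv\int_0^xdw/c(w)$, and let
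$R_c$ be the kernel $x\mapsto\phi_c^{-1}(\phi_c(x)+e)$. It consists of an
exponential error between two rescalings, so every continuous profile is related
to its image under $R_c$. For a continuous CDF $v$, differentiation of the
exponential convolution shows that
\begin{equation}\label{eq:res}
(1+c\,\partial)(vR_c)=v,\qquad\text{where }\partial\equiv d/dx .
\end{equation}

\medskip\noindent\emph{Step 1: a differential equation.}
The logistic characteristic function is
$\pi\xi/\sinh(\pi\xi)=\prod_{j\ge1}(1+\xi^2/j^2)^{-1}$. So the error is
distributed as $\sum_{j\ge1}(e_j-e_j')/j$ for independent standard exponentials
$e_j,e_j'$. Let $N\equiv L+2$. Let $\tilde H$ be obtained from $H$ by adding all
terms of this series except $e_1/1,\dots,e_N/N$. Transitivity and closedness give
$F\rel\tilde H$, and then $F\rel G$. By \eqref{eq:res},
\[
\cD G_t=N!\,\tilde H_t,\qquad\cD\equiv(\partial+1)\cdots(\partial+N).
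\]

\medskip\noindent\emph{Step 2: a perturbation that the data cannot see.}
The $G_t$ are real analytic, because the logistic CDF extends to a bounded
holomorphic function on a strip. The logistic characteristic function has no
zeros, so $G_0$ is not in the span of $G_1,\dots,G_L$. The same holds for their
derivatives, since all these CDFs vanish at $-\infty$. Let
$G'_{t_1},\dots,G'_{t_m}$ be a basis of the span of $G_1',\dots,G_L'$. Define the
Wronskian operator
\[
\cW u\equiv\mathrm{Wr}(G'_{t_1},\dots,G'_{t_m},u').
\]
It has order at most $L+1<N$, and it annihilates the constants and
$G_1,\dots,G_L$. The function $\cW G_0$ is analytic. It is not identically zero,
being the Wronskian of linearly independent analytic functions. Choose a compact
interval $J\subset(-\infty,y)$ on which it does not vanish, and a smooth
$\chi\ge0$, $\chi\not\equiv0$, supported in $J$. Set
$\cD_\epsilon\equiv\cD+\epsilon\chi\cW$.

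\medskip\noindent\emph{Step 3: factorization.}
We claim that, for small $|\epsilon|$,
\begin{equation}\label{eq:fact}
\cD_\epsilon=N!\,(1+c_N\partial)\cdots(1+c_1\partial),
\end{equation}
where the $c_j$ are smooth, positive, bounded and bounded away from zero.

For $j\le N$, let $u_j$ solve $\cD_\epsilon u_j=0$ with $u_j(x)=e^{-jx}$ to the
left of $J$. To the right of $J$, we have $u_j(x)=\sum_{k\le N}a_{jk}e^{-kx}$ with
$[a_{jk}]=I+O(\epsilon)$. Let $W_j\equiv\mathrm{Wr}(u_1,\dots,u_j)$ and
$W_0\equiv1$. Let $W_j^0$ be the value of $W_j$ at $\epsilon=0$, a nonzero
multiple of $e^{-(1+\dots+j)x}$.

As $\epsilon\to0$, the ratio $W_j/W_j^0$ tends to $1$ uniformly on $\R$, and each
of its derivatives tends uniformly to $0$. Indeed, to the left of $J$ the ratio
equals $1$. On $J$ the statement follows from smooth dependence on $\epsilon$. To
the right of $J$, multilinearity shows that $W_j/W_j^0-1$ is a finite sum of terms
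$O(\epsilon)e^{-kx}$ with $k\ge0$, because $1+\dots+j$ is the smallest sum of $j$
distinct indices.

In particular, no $W_j$ vanishes. A monic linear differential operator whose
successive Wronskians $W_1,\dots,W_N$ do not vanish factors as follows
\citep{P22}:
\[
\cD_\epsilon=(\partial+r_N)\cdots(\partial+r_1),\qquad
r_j\equiv-\big(\log|W_j/W_{j-1}|\big)' .
\]
Here $r_j-j$ tends to zero uniformly, together with each derivative. Define
$w_0\equiv1$ and $w_j\equiv(\partial+r_j)w_{j-1}$. Then $w_j\to j!$ uniformly, and
$w_N=\cD_\epsilon1=N!$. With $c_j\equiv w_{j-1}/w_j$,
\[
(\partial+r_j)(w_{j-1}u)=w_j\,(1+c_j\partial)u .
\]
Applying this identity for $j=1,\dots,N$ proves \eqref{eq:fact}. The bounds on
$c_j$ hold because $c_j\to1/j$ uniformly.

\medskip\noindent\emph{Step 4: the alternative structures.}
Let $G^\epsilon\equiv\tilde HR_{c_N}\cdots R_{c_1}$. This profile is continuous
and $F\rel G^\epsilon$. By \eqref{eq:res} and \eqref{eq:fact},
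$\cD_\epsilon G^\epsilon_t=N!\,\tilde H_t$. Thus
$\Delta_t\equiv G_t^\epsilon-G_t$ is bounded and satisfies
\[
\cD_\epsilon\Delta_t=-\epsilon\chi\,\cW G_t .
\]
To the left of $J$, $\Delta_t$ is a bounded combination of
$e^{-x},\dots,e^{-Nx}$, so it vanishes there. For $t\ge1$ the right side is zero,
and uniqueness for linear differential equations gives $\Delta_t\equiv0$.

For $t=0$, the right side has one sign and is nonzero somewhere to the left of
$y$. The solution of $(1+c\partial)u=v$ that vanishes near $-\infty$ is
\[
u(x)=\int_{-\infty}^xe^{\phi_c(w)-\phi_c(x)}\,\frac{v(w)}{c(w)}\,dw .
\]
Applying this formula $N$ times shows that $\Delta_0(y)$ is nonzero and has the
sign of $-\epsilon\,\cW G_0$ on $J$. The two signs of $\epsilon$ give $G^+$ and
$G^-$.

For the last statement, take $y=\theta^{-1}(\tau)$. Under $G^\pm$, the
counterfactual CDF of the treated is continuous and differs from $\tau$ at $y$. Its
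$\tau$-quantile therefore differs from $y$. \qed

\subsection{Proof of Theorem \ref{thm:class}}

\noindent\emph{Part (i).}
Let $\mathcal K$ be the set of tolerated monotone kernels. It contains the
nondecreasing maps and is closed under composition.

Suppose $K\in\mathcal K$ and $K(y|\cdot)$ takes distinct values at
$x_0<\dots<x_r$. Given $b_1<\dots<b_r$, precede $K$ by the step map that sends the
successive cells $(-\infty,b_1],\dots,(b_r,\infty)$ to $x_0,\dots,x_r$. This gives
a kernel in $\mathcal K$ whose conditional CDF at $y$ is
\begin{equation}\label{eq:step}
a+\sum_{j=1}^r\lambda_j1\{s\le b_j\},
\end{equation}
where $a=K(y|x_r)$ and $\lambda_j=K(y|x_{j-1})-K(y|x_j)>0$. The $b_j$ are
arbitrary.

\medskip\noindent\emph{Step 1: for $K\in\mathcal K$, no function $K(y|\cdot)$
takes more than $L$ values.}
Otherwise \eqref{eq:step} is available with $r=L$. Follow that kernel by the map
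$x\mapsto1\{x>y\}$, and set $F_L\equiv F_1$. We obtain admissible structures in
which $Y_0$ is binary and
\[
P[Y_0=0|T=t]=a+\sum_{j=1}^L\lambda_jF_t(b_j).
\]
Let $F_{t_1},\dots,F_{t_m}$, with $m\le L-1$, be a basis of the span of the
complier CDFs. Since $\cE>0$, the components of
$\Phi\equiv(F_0,F_{t_1},\dots,F_{t_m})$ are linearly independent. They are
absolutely continuous, so the vectors $\Phi'(b)$ at points of differentiability
span $\R^{m+1}$. Choose such points $b_1<\dots<b_{m+1}$ with linearly independent
derivatives, and fix any remaining $b_j$ to their right.

The map $(b_1,\dots,b_{m+1})\mapsto\sum_j\lambda_j\Phi(b_j)$ is continuous, and it
has an invertible derivative at the chosen point. By Brouwer's fixed point
theorem, the image of any neighborhood of that point contains a neighborhood of
its value. We can therefore change the first coordinate while keeping the others
fixed. This changes $G_0$ and leaves $G_1,\dots,G_L$ unchanged, contradicting
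point identification.

\medskip\noindent\emph{Step 2.}
Let $k\le L$ be the largest number of values taken by any $K(y|\cdot)$ with
$K\in\mathcal K$. Then \eqref{eq:step} is available with $r=k-1$. Let
$K\in\mathcal K$ be non-affine, so that $k\ge3$. Follow $K$ by the kernel in
\eqref{eq:step}. By the definition of $k$, the function
\[
s\mapsto a+\sum_{j=1}^{k-1}\lambda_jK(b_j|s)
\]
takes at most $k$ values. All its terms are nonincreasing, so it has equal values
at two points only if every term does. Hence, for any set $B$ of at most $k-1$
thresholds, the vector $(K(b|s))_{b\in B}$ takes at most $k$ values as $s$ varies.

Suppose there are more than $k$ distinct distributions $K(s,\cdot)$. Start from
one threshold that gives at least three values. As long as the vector takes at
most $k$ values, two distinct distributions share a vector. Adding a threshold
that separates them raises the number of values. After at most $k-2$ additions we
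have more than $k$ values, a contradiction. So $K$ uses $k\le L$ brackets.

\medskip\noindent\emph{Part (ii).}
Nondecreasing maps are affine. We check that $K_1K_2\in\mathcal M_k$ whenever
$K_1,K_2\in\mathcal M_k$. The product is monotone. If $K_1$ uses $k$ brackets, so
does the product.

Suppose $K_1$ is affine. Then $K_1(\cdot,I)$ is nonincreasing and takes at most
two values for every lower half-line $I$. For open $I$, this follows by taking a
pointwise limit. If $K_2$ is affine, then $K_2(y|\cdot)=a+\lambda1_I$ for such an
$I$. Hence $K_1K_2(y|\cdot)=a+\lambda K_1(\cdot,I)$ takes at most two values. If
$K_2$ uses $k$ brackets, they are delimited by at most $k-1$ lower half-lines
$I_j$. Then $K_1K_2(s,\cdot)$ is determined by the vector $(K_1(s,I_j))_j$. Each
coordinate changes at most once as $s$ increases, so the product uses $k$
brackets. The relation is thus a preservation condition that allows ties.

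Now let $K,\tilde K\in\mathcal M_k$ generate the same complier distributions, and
fix $y$. Each of $K(y|\cdot)$ and $\tilde K(y|\cdot)$ is a step function with at
most $k-1$ jumps. So there is a partition of $\R$ into $m=2k-1$ nondegenerate
intervals $I_1<\dots<I_m$ such that their difference equals a constant $d_j$ on
the interior of each $I_j$. These constants satisfy $\sum_jd_jF_{t_i}(I_j)=0$ for
$i=1,\dots,m$. By Assumption R$_m$,
\[
\det[F_{t_i}(I_j)]=\int_{I_1\times\dots\times I_m}\det[f_{t_i}(s_j)]\,ds\ne0,
\]
since the integrand is continuous and does not vanish on the connected set
$\{s_1<\dots<s_m\}$. Thus all $d_j$ are zero. As $F_0$ has a density,
$F_0K(y)=F_0\tilde K(y)$. \qed

\begin{thebibliography}{99}

\bibitem[Athey and Imbens(2006)]{AI06}
\textsc{Athey, S. and G. W. Imbens} (2006): ``Identification and inference in
nonlinear difference-in-differences models,'' \emph{Econometrica}, 74, 431--497.

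\bibitem[Blackwell(1953)]{B53}
\textsc{Blackwell, D.} (1953): ``Equivalent comparisons of experiments,''
\emph{Annals of Mathematical Statistics}, 24, 265--272.

\bibitem[Chernozhukov et~al.(2024)]{CFHW24}
\textsc{Chernozhukov, V., I. Fern\'andez-Val, S. Han, and K. W\"uthrich} (2024):
``Estimating causal effects of discrete and continuous treatments with binary
instruments,'' arXiv:2403.05850.

\bibitem[Chernozhukov and Hansen(2005)]{CH05}
\textsc{Chernozhukov, V. and C. Hansen} (2005): ``An IV model of quantile
treatment effects,'' \emph{Econometrica}, 73, 245--261.

\bibitem[Donoho(1994)]{D94}
\textsc{Donoho, D. L.} (1994): ``Statistical estimation and optimal recovery,''
\emph{Annals of Statistics}, 22, 238--270.

\bibitem[Fomin and Zelevinsky(2000)]{FZ00}
\textsc{Fomin, S. and A. Zelevinsky} (2000): ``Total positivity: tests and
parametrizations,'' \emph{Mathematical Intelligencer}, 22, 23--33;
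arXiv:math/9912128.

\bibitem[Frydman and Singer(1979)]{FS79}
\textsc{Frydman, H. and B. Singer} (1979): ``Total positivity and the embedding
problem for Markov chains,'' \emph{Mathematical Proceedings of the Cambridge
Philosophical Society}, 86, 339--344.

\bibitem[Han and Xu(2023)]{HX23}
\textsc{Han, S. and H. Xu} (2023): ``On quantile treatment effects, rank
similarity, and variation of instrumental variables,'' arXiv:2311.15871.

\bibitem[Han and Xu(2025)]{HX25}
\textsc{Han, S. and H. Xu} (2025): ``On quantile treatment effects, rank
similarity, and variation of instrumental variables,'' revised version,
arXiv:2510.16681.

\bibitem[Imbens and Angrist(1994)]{IA94}
\textsc{Imbens, G. W. and J. D. Angrist} (1994): ``Identification and estimation
of local average treatment effects,'' \emph{Econometrica}, 62, 467--475.

\bibitem[Imbens and Rubin(1997)]{IR97}
\textsc{Imbens, G. W. and D. B. Rubin} (1997): ``Estimating outcome distributions
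for compliers in instrumental variables models,'' \emph{Review of Economic
Studies}, 64, 555--574.

\bibitem[Karlin(1968)]{K68}
\textsc{Karlin, S.} (1968): \emph{Total Positivity}, Vol.~I, Stanford University
Press.

\bibitem[Lehmann(1988)]{L88}
\textsc{Lehmann, E. L.} (1988): ``Comparing location experiments,''
\emph{Annals of Statistics}, 16, 521--533.

\bibitem[Lepski et~al.(1999)]{LNS99}
\textsc{Lepski, O., A. Nemirovski, and V. Spokoiny} (1999): ``On estimation of
the $L_r$ norm of a regression function,'' \emph{Probability Theory and Related
Fields}, 113, 221--253.

\bibitem[Loewner(1955)]{Lo55}
\textsc{Loewner, C.} (1955): ``On totally positive matrices,''
\emph{Mathematische Zeitschrift}, 63, 338--340.

\bibitem[Mogstad et~al.(2018)]{MST18}
\textsc{Mogstad, M., A. Santos, and A. Torgovitsky} (2018): ``Using instrumental
variables for inference about policy relevant treatment parameters,''
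\emph{Econometrica}, 86, 1589--1619.

\bibitem[P\'olya(1922)]{P22}
\textsc{P\'olya, G.} (1922): ``On the mean-value theorem corresponding to a given
linear homogeneous differential equation,'' \emph{Transactions of the American
Mathematical Society}, 24, 312--324.

\bibitem[Roth and Sant'Anna(2023)]{RS23}
\textsc{Roth, J. and P. H. C. Sant'Anna} (2023): ``When is parallel trends
sensitive to functional form?'' \emph{Econometrica}, 91, 737--747.

\bibitem[Vuong and Xu(2017)]{VX17}
\textsc{Vuong, Q. and H. Xu} (2017): ``Counterfactual mapping and individual
treatment effects in nonseparable models with binary endogeneity,''
\emph{Quantitative Economics}, 8, 589--610.

\bibitem[Whitney(1952)]{W52}
\textsc{Whitney, A. M.} (1952): ``A reduction theorem for totally positive
matrices,'' \emph{Journal d'Analyse Math\'ematique}, 2, 88--92.

\end{thebibliography}
\end{document}
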